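# Mixing SVRG with SARAH Beats Both: Tight Bounds for Recursive Variance Reduction under Quadratic Agmon Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

The SERENA framework of Liu et al. (2025) mixes the SVRG and SARAH gradient estimators, yet its proven complexity is that of SARAH alone. We determine how much the mixture can gain on problems graded by a condition number $\kappa$, which compares squared distance with the integral of the gradient norm along curves. This number can stay bounded on non-convex objectives with exponentially many critical points.

Assume mean-squared smoothness, bounded variance and a sufficiently large constant bound on $\kappa$. After retuning, the mixed estimator finds an $\varepsilon$-stationary point on a Riemannian manifold with $\mathcal O(\varepsilon^{-8/3})$ gradients. In the online setting, with step sizes at most $2/L$, one Euclidean instance shows that no schedule in the framework does better. On that instance SVRG, SARAH, STORM and Hybrid-SGD need $\Omega(\varepsilon^{-3})$ gradients under every schedule, and so does the original tuning of the mixture. Under the same restrictions, the best linear estimator built from fresh samples has complexity $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$. For unrestricted randomized algorithms, finite-sum or online, we find the complexity as a function of $\kappa$ up to a squared logarithm.

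## 1. Introduction

We consider the following smooth non-convex problem on a Riemannian manifold $\mathcal M$:

$$\min_{x\in\mathcal M} f(x):=\begin{cases}\frac1n\sum_{i=1}^n f_i(x)&\text{(finite-sum)},\\ \mathbb E[f_\omega(x)]&\text{(online, } n=\infty).\end{cases}\tag{1}$$

Let $L$ be the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the gradient variance, and put
$$N=\min\{n,\sigma^2/\varepsilon^2\},\qquad \Lambda=L\Delta/\varepsilon^2 .$$

Variance reduction has two basic forms. SVRG (Johnson & Zhang, 2013) compares the current point with an anchor. SARAH (Nguyen et al., 2017) compares it with the previous iterate. The second form leads to complexity $\mathcal O(N+\sqrt N\Lambda)$ in Euclidean space (Fang et al., 2018; Li et al., 2021) and on manifolds (Zhou et al., 2021). This rate is optimal in the worst case (Arjevani et al., 2023). For finite sums it remains optimal when every component is smooth (Peng et al., 2026), and online the exponent $3$ survives higher-order smoothness (Arjevani et al., 2020).

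STORM (Cutkosky & Orabona, 2019) and Hybrid-SGD (Tran-Dinh et al., 2022) average SARAH with a plain stochastic gradient. Liu et al. (2025) average it with SVRG instead, following Liao et al. (2024) and Jiang et al. (2024). This gives R-SRVRG and R-SVRRM, and their SERENA framework contains all of these estimators. They argue that the anchor permits a larger mixing weight $\beta$, and their experiments favor the mixture. Their complexity bound, however, takes $\beta=1/m$ for epochs of length $m$ and only recovers the rate of SARAH.

This leaves a question: *is the mixture ever faster in order than both of its ingredients, and if so, how far can it go?* We answer it using an Agmon condition number $\kappa$ (Definition 2.3). Our contributions, for $\kappa\le\sqrt N$, are as follows.

- With a larger $\beta$, R-SRVRG and R-SVRRM have complexity $\mathcal O(N+(\kappa N)^{1/3}\Lambda)$ under retraction and vector transport.
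- In the online setting, with step sizes at most $2/L$, this bound is tight for the whole framework, even with adaptive schedules. Either ingredient alone needs $\Omega(\sqrt N\Lambda)$, as does the choice $\beta=1/m$.
- A nested estimator attains $\mathcal O(N+\kappa\log^2(2N/\kappa^2)\Lambda)$. Under the same restrictions this is tight, logarithms included, among linear estimators that use fresh samples.
- Every randomized algorithm needs $\Omega(N+\kappa\Lambda)$ calls. Hence the rate $\sqrt N\Lambda$ is optimal exactly when $\kappa$ is at least of order $\sqrt N$, provided $\Lambda\ge\sqrt N$.

The lower bounds require $\kappa$ and $\Lambda$ to exceed a universal constant. To our knowledge, this is the first polynomial separation of the SVRG–SARAH mixture from every tuning of both ingredients.

| Method | Upper bound | Lower bound | Online, fixed $\kappa$ |
|---|---|---|---|
| SARAH-type, STORM, Hybrid-SGD | $\sqrt N$ (R-SPIDER) | $\sqrt N$ † | $\Omega(\varepsilon^{-3})$ |
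| SVRG-type | — | $\sqrt N$ † | $\Omega(\varepsilon^{-3})$ |
| R-SRVRG, R-SVRRM, $\beta=1/m$ | $\sqrt N$ (Liu et al.) | $\sqrt N$ † | $\Theta(\varepsilon^{-3})$ |
| SERENA, best schedule | $(\kappa N)^{1/3}$ | $(\kappa N)^{1/3}$ † | $\Theta(\varepsilon^{-8/3})$ |
| Linear methods | $\kappa\log^2(2N/\kappa^2)$ | $\kappa\log^2(2N/\kappa^2)$ † | $\Theta(\varepsilon^{-2}\log^2\frac1\varepsilon)$ |
| All algorithms | $\kappa\log^2(2N/\kappa^2)$ | $\kappa$ | $\tilde\Theta(\varepsilon^{-2})$ |

*Table 1.* An entry $X$ in the middle columns stands for complexity of order $N+X\Lambda$. Entries without an attribution are proved here. † Online setting, fresh samples, step sizes at most $2/L$.

## 2. Preliminaries

We write $R_x$ for the retraction, $\mathcal T_x^y$ for an isometric vector transport and $g_\omega=\operatorname{grad}f_\omega$. The average of $g_\omega$ over a batch $\mathcal I$ is $g_{\mathcal I}$.

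**Definition 2.1.** An incremental first-order oracle (IFO) call returns $(f_\omega(x),g_\omega(x))$. An output $x$ is *$\varepsilon$-accurate* if $\mathbb E\|\operatorname{grad}f(x)\|\le\varepsilon$. The IFO complexity is the budget of calls needed to produce such an output.

### 2.1. Assumptions

**Assumption 2.2.** The iterates stay in a set $\mathcal X$ in which any two points are joined by a minimizing geodesic. For all $x,y,R_x(\xi)\in\mathcal X$:

1. $f(x_0)-\inf f\le\Delta$, $\ \mathbb E g_\omega(x)=\operatorname{grad}f(x)$, and $\mathbb E\|g_\omega(x)-\operatorname{grad}f(x)\|^2\le\sigma^2$. For finite sums, $\sigma=\infty$ is allowed.
2. $f(R_x(\xi))\le f(x)+\langle\operatorname{grad}f(x),\xi\rangle+\frac L2\|\xi\|^2$, and $\operatorname{dist}(x,R_x(\xi))\le\nu\|\xi\|$ for a constant $\nu\ge1$.
3. $\mathbb E\|g_\omega(y)-\mathcal T_x^yg_\omega(x)\|^2\le L^2\operatorname{dist}(x,y)^2$.

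These inequalities are the ones used in the proofs of Liu et al., with their smoothness and transport constants merged into $L$. They state the third with a first moment but apply it with a second. A *Euclidean problem* has $\mathcal X=\mathbb R^d$, $R_x(\xi)=x+\xi$, $\mathcal T=I$ and $x_0=0$.

**Definition 2.3.** The objective has *Agmon condition number* at most $\kappa$ if every piecewise $C^1$ curve $\gamma$ in $\mathcal X$, with endpoints $x$ and $y$, satisfies
$$L\operatorname{dist}(x,y)^2\le\kappa\int_\gamma\big(\|\operatorname{grad}f\|+\varepsilon\big)\,ds.\tag{2}$$

Without the term $\varepsilon$, the integral is length in the Agmon metric of $f$ (Agmon, 1982; Helffer & Sjöstrand, 1985). If $\mathcal X$ has diameter $D$, every objective satisfies (2) with $\kappa=LD/\varepsilon$. The next result gives much smaller values.

**Proposition 2.4.** *Let $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_d$, and let each $Z_i\subset\mathcal M_i$ have at most $r$ points. If $\|\operatorname{grad}f(x)\|\ge\mu\operatorname{dist}(x,Z_1\times\dots\times Z_d)$ on $\mathcal X$, then (2) holds with $\kappa=4rL/\mu$.*

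For a strongly convex function this is four times the usual condition number. The proposition also covers Morse functions on compact manifolds. Since the bound does not depend on $d$, it covers sums of $d$ copies of such a function in separate variables, which have $r^d$ critical points.

*Notations.* Put $e_k=v_k-\operatorname{grad}f(x_k)$ and $\mathcal T_l^k=\mathcal T_{x_l}^{x_k}$. We assume $N,\Lambda\ge1$. The letters $c,C$ denote positive universal constants, and $\mathcal O(\cdot)$ may depend on $\nu$.

## 3. Stochastic Recursive and Linear Gradient Estimators

Every method in this section updates $x_{k+1}=R_{x_k}(-\eta_kv_k)$ with $0\le\eta_k\le2/L$. It outputs an iterate, or in Euclidean space a convex combination of iterates. Batches are drawn i.i.d., except that a restart batch of size $n$ means the full gradient.

### 3.1. The SERENA Framework

An epoch begins at an iteration $a$ with a restart $v_a=g_{\mathcal B}(x_a)$, and $x_a$ is its *anchor*. Later in the epoch,
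$$v_k=(1-\beta_k)\big[g_{\mathcal I_k}(x_k)+\mathcal T_{k-1}^k(v_{k-1}-g_{\mathcal I_k}(x_{k-1}))\big]+\beta_ku_k.\tag{3}$$
The vector $u_k$ is either *plain*, $u_k=g_{\mathcal J_k}(x_k)$, or *anchored*,
$$u_k=g_{\mathcal J_k}(x_k)+\mathcal T_a^k(v_a-g_{\mathcal J_k}(x_a)).$$
The batch $\mathcal J_k$ is independent of $\mathcal I_k$ or equal to it. With anchored $u_k$, these two choices give R-SRVRG and R-SVRRM. Terms with weight zero are not evaluated.

A *SERENA method* is any method of this form. Its restart times, batch sizes, step sizes, weights $\beta_k\in[0,1]$ and types of $u_k$ may all be chosen adaptively.

### 3.2. Linear Methods

**Definition 3.1.** At iteration $k$, a *linear method* on $\mathbb R^d$ draws fresh samples and evaluates each at one or more of $x_0,\dots,x_k$. It never evaluates these samples again. It then combines all gradients obtained so far:
$$v_k=\sum_{\omega,l}c_{k,\omega,l}\,g_\omega(x_l),\qquad \sum_\omega c_{k,\omega,l}=\mathbb 1\{l=k\}.\tag{4}$$
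All choices may be adaptive and randomized, and memory is unlimited.

The constraint in (4) says that $v_k$ is exact when there is no noise. Online Euclidean SERENA methods are linear.

Our fastest method, **R-Nested**, is also linear in that setting. It is a dyadic variant of nested variance reduction (Zhou et al., 2018), similar to the tree-based estimator of Arora et al. (2023). Fix integers $m_0,J,b'$ and restart whenever $m_02^J$ divides $k$. At any other iteration, define the lag $\ell$ as follows: $\ell=1$ if $m_0\nmid k$, and otherwise $\ell$ is the largest number $m_02^j$ dividing $k$. Set
$$v_k=g_{\mathcal I_k}(x_k)+\mathcal T_{k-\ell}^k\big(v_{k-\ell}-g_{\mathcal I_k}(x_{k-\ell})\big),\qquad|\mathcal I_k|=b'\ell.\tag{5}$$

## 4. Convergence Analysis

Throughout this section Assumption 2.2 holds, and (2) holds with $1\le\kappa\le\sqrt N$. We take $\eta=1/(2L)$, restart batches of size $b=\min\{n,\lceil4\sigma^2/\varepsilon^2\rceil\}$ and $K=\lceil8\Lambda\rceil$ iterations. The output is uniform on $x_0,\dots,x_{K-1}$. Define
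$$A_k=\|v_k\|^2+\|\operatorname{grad}f(x_k)\|^2+\varepsilon^2 .$$
All proofs are in Appendix A.

**Lemma 4.1.** *For $l<k$,*
$$L^2\operatorname{dist}(x_{k-1},x_k)^2\le\tfrac{\nu^2}4A_{k-1},\qquad L^2\operatorname{dist}(x_l,x_k)^2\le\kappa\nu^2\sum_{i=l}^{k-1}A_i .$$

The triangle inequality would give the second bound with $k-l$ in place of $\kappa$. Under (2), displacement therefore grows like the square root of the number of steps.

**Lemma 4.2.** *The output is $\varepsilon$-accurate whenever*
$$\sum_{k<K}\mathbb E\|e_k\|^2\le\frac{K\varepsilon^2}4+\frac18\sum_{k<K}\mathbb EA_k.\tag{6}$$

### 4.1. Convergence for R-SRVRG and R-SVRRM

**Theorem 4.3.** *Choose epoch length $m=\lceil(N^2/\kappa)^{1/3}\rceil$, weight $\beta=(\kappa m)^{-1/2}$ and inner batch size $b'=\lceil20\nu^2\sqrt{\kappa m}\rceil$. Then R-SRVRG and R-SVRRM are $\varepsilon$-accurate after*
$$\mathcal O\big(N+(\kappa N)^{1/3}\Lambda\big)$$
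*IFO calls, in both the finite-sum and the online setting.*

*Remark 4.4.* Liu et al. obtain an error factor of order $(1/\beta+\beta m^2)/b'$, which is smallest at $\beta=1/m$. Lemma 4.1 replaces it by $(1/\beta+\beta\kappa m)/b'$. For constant $\kappa$, the finite-sum complexity becomes $\mathcal O(n+n^{1/3}\varepsilon^{-2})$.

### 4.2. Convergence for R-Nested

**Theorem 4.5.** *Choose $m_0=\lceil\kappa\rceil$, $J=\lceil\log_2(2N/\kappa^2)\rceil$ and $b'=\lceil8\nu^2m_0(J+1)\rceil$. Then R-Nested is $\varepsilon$-accurate after*
$$\mathcal O\big(N+\kappa\log^2(2N/\kappa^2)\,\Lambda\big)$$
*IFO calls, in both settings.*

## 5. Lower Bounds

In this section $C_0\le\kappa\le\min\{\sqrt N,\Lambda\}$, where $C_0$ is a universal constant. A problem is *admissible* if it is Euclidean and satisfies Assumption 2.2 and (2).

### 5.1. Lower Bounds for SERENA and Linear Methods

**Theorem 5.1.** *In the online setting there is one admissible problem on which the following budgets are necessary for an $\varepsilon$-accurate output.*

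*(a) Every linear method needs $c\,\kappa\log^2(2N/\kappa^2)\,\Lambda$ calls.*

*(b) Every SERENA method needs $c\,(\kappa N)^{1/3}\Lambda$ calls.*

*(c) A SERENA method needs $c\sqrt N\Lambda$ calls in each of these cases:*

- *(i) it never uses an anchored $u_k$ (SARAH, SPIDER, PAGE, STORM, Hybrid-SGD);*
- *(ii) $\beta_k=1$ for all $k$ (SVRG, SGD);*
- *(iii) it is R-SRVRG or R-SVRRM with constant epoch length $m$ and constant $\beta\le1/m$.*

*In this problem every $f_\omega$ is $L$-smooth, and the gradient noise has norm at most $\sigma$.*

The instance is a chain of coordinates that must be moved one at a time. Estimation error collects in a second group of variables, and a large error closes a gate in the chain. The method must therefore estimate accurately at every link.

### 5.2. A Lower Bound for All Algorithms

**Theorem 5.2.** *In both the finite-sum and the online setting, every randomized algorithm needs $c(N+\kappa\Lambda)$ IFO calls on some admissible problem.*

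**Corollary 5.3.** *Fix $L,\Delta,\sigma$ and $\kappa\ge C_0$, and let $\varepsilon\to0$ in the online setting. Over admissible problems, the optimal complexity is $\Theta(\varepsilon^{-8/3})$ for SERENA methods and $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$ for linear methods. Every method in Theorem 5.1(c) has complexity $\Omega(\varepsilon^{-3})$.*

This follows by substituting $N,\Lambda=\Theta(\varepsilon^{-2})$ in the four theorems.

*Remark 5.4.* The remaining ranges are simple. If $C_0\le\Lambda<\kappa\le\sqrt N$, all our upper bounds are $\mathcal O(N)$, which is optimal by Theorem 5.2 with $\kappa=C_0$. If $\kappa>\sqrt N$, the class contains the one for $\kappa=\sqrt N$, so the known rate $N+\sqrt N\Lambda$ is optimal once $\sqrt N,\Lambda\ge C_0$.

## 6. Conclusion

Under bounded Agmon condition number, mixing SVRG with SARAH lowers the online exponent from $3$ to $8/3$. No schedule within SERENA, with step sizes at most $2/L$, lowers it further, while nesting reaches $2$ up to logarithms.

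Three limitations remain. Our tunings require an upper bound on $\kappa$. Theorem 5.1 does not cover finite sums small enough for samples to repeat. We also do not know whether an algorithm outside Definition 3.1 can remove the squared logarithm.

## References

- Agmon, S. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton, 1982.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Sekhari, A., Sridharan, K. Second-order information in non-convex stochastic optimization. COLT, 2020.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Arora, R., et al. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
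- Cutkosky, A., Orabona, F. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.
- Doyle, P., Snell, J. *Random Walks and Electric Networks.* MAA, 1984.
- Fang, C., Li, C. J., Lin, Z., Zhang, T. SPIDER. NeurIPS, 2018.
- Hardy, G., Littlewood, J., Pólya, G. *Inequalities.* Cambridge, 1952.
- Helffer, B., Sjöstrand, J. Puits multiples en mécanique semi-classique IV. *Comm. PDE*, 1985.
- Jiang et al. (2024) and Liao et al. (2024): the SSVR-FS and SVRRM estimators, as described by Liu et al. (2025).
- Johnson, R., Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- Li, Z., Bao, H., Zhang, X., Richtárik, P. PAGE. ICML, 2021.
- Liu, Y., Chen, M., Ji, C., Zhang, H., Wang, R. SERENA: A unified stochastic recursive variance reduced gradient framework for Riemannian non-convex optimization. ICML, 2025.
- Modica, L. The gradient theory of phase transitions and the minimal interface criterion. *Arch. Ration. Mech. Anal.*, 1987.
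- Nguyen, L., Liu, J., Scheinberg, K., Takáč, M. SARAH. ICML, 2017.
- Peng, Y., Tang, Z., Jia, W. Dense weak hiding. arXiv:2609.00045, 2026.
- Tran-Dinh, Q., Pham, N., Phan, D., Nguyen, L. A hybrid stochastic optimization framework for composite nonconvex optimization. *Math. Program.*, 2022.
- Zhou, D., Xu, P., Gu, Q. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.
- Zhou, P., Yuan, X.-T., Yan, S., Feng, J. Faster first-order methods for stochastic non-convex optimization on Riemannian manifolds. *IEEE TPAMI*, 2021.

## A. Missing Proofs

### A.1. Useful Lemmas

**The proof of Proposition 2.4.** The argument is in the spirit of the Modica–Mortola estimate (Modica, 1987). By Cauchy–Schwarz,
$$\|\operatorname{grad}f(\gamma)\|\,\|\dot\gamma\|\ge\mu\sum_i\operatorname{dist}(\gamma_i,Z_i)\|\dot\gamma_i\| .$$
Fix $i$. The quantity $s=\operatorname{dist}(x_i,\gamma_i)$ changes at speed at most $\|\dot\gamma_i\|$ and sweeps $[0,\delta_i]$, where $\delta_i=\operatorname{dist}(x_i,y_i)$. Let $Z_i'$ be the set of distances from $x_i$ to the points of $Z_i$. Then $\operatorname{dist}(\gamma_i,Z_i)\ge\operatorname{dist}(s,Z_i')$, and
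$$\int_0^{\delta_i}\operatorname{dist}(s,Z_i')\,ds\ge\int_0^\infty(\delta_i-2rt)_+\,dt=\frac{\delta_i^2}{4r}.$$
Summing over $i$ gives (2). ∎

**The proof of Lemma 4.1.** Let $\delta_i=\operatorname{dist}(x_i,x_{i+1})$. Then $L\delta_i\le\nu\|v_i\|/2$, which is the first bound.

By Assumption 2.2(3) and Jensen's inequality, $\|\operatorname{grad}f\|$ is $L$-Lipschitz. On the geodesic from $x_i$ to $x_{i+1}$ we therefore have
$$L\int(\|\operatorname{grad}f\|+\varepsilon)\,ds\le L\delta_i\big(\|\operatorname{grad}f(x_i)\|+\varepsilon+L\delta_i\big)\le\nu^2A_i .$$
Apply (2) to the concatenation of these geodesics. ∎

**The proof of Lemma 4.2.** All second moments are finite by induction on $k$. Retraction smoothness gives
$$f(x_{k+1})\le f(x_k)-\tfrac\eta2\|\operatorname{grad}f(x_k)\|^2-\tfrac\eta4\|v_k\|^2+\tfrac\eta2\|e_k\|^2 .$$
Sum over $k$, use (6) and drop the remaining terms in $\|v_k\|^2$:
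$$\tfrac78\sum_{k<K}\mathbb E\|\operatorname{grad}f(x_k)\|^2\le4L\Delta+\tfrac38K\varepsilon^2\le\tfrac78K\varepsilon^2 .$$
Jensen's inequality finishes the proof. ∎

### A.2. The Proofs in Section 4

Every restart satisfies $\mathbb E\|e_a\|^2\le\varepsilon^2/4$, and $b\le5N$. For a fresh batch $\mathcal I$, the centered version of $g_{\mathcal I}(x_k)-\mathcal T_l^kg_{\mathcal I}(x_l)$ has conditional second moment at most $L^2\operatorname{dist}(x_l,x_k)^2/|\mathcal I|$.

**The proof of Theorem 4.3.** By (3),
$$e_k=(1-\beta)\mathcal T_{k-1}^ke_{k-1}+\beta\mathcal T_a^ke_a+\zeta_k,$$
where $\zeta_k$ has conditional mean zero. Whether or not the batches are shared, Lemma 4.1 gives
$$\mathbb E\|\zeta_k\|^2\le\frac{2\nu^2}{b'}\Big(\tfrac14\mathbb EA_{k-1}+\beta^2\kappa\sum_{i=a}^{k-1}\mathbb EA_i\Big).$$
Isometry and convexity yield
$$\mathbb E\|e_k\|^2\le(1-\beta)\mathbb E\|e_{k-1}\|^2+\beta\,\mathbb E\|e_a\|^2+\mathbb E\|\zeta_k\|^2 .$$
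Hence $\mathbb E\|e_k\|^2\le\mathbb E\|e_a\|^2+\sum_{i=a+1}^k(1-\beta)^{k-i}\mathbb E\|\zeta_i\|^2$. Summing over all epochs,
$$\sum_{k<K}\mathbb E\|e_k\|^2\le\frac{K\varepsilon^2}4+\frac{2\nu^2}{b'}\Big(\frac1{4\beta}+\beta\kappa m\Big)\sum_{k<K}\mathbb EA_k .$$
The last coefficient equals $5\nu^2\sqrt{\kappa m}/(2b')\le1/8$, so (6) holds. The number of calls is at most $b\lceil K/m\rceil+4b'K$. Both $b/m$ and $b'$ are $\mathcal O((\kappa N)^{1/3})$. ∎

**The proof of Theorem 4.5.** Here $e_k=\mathcal T_{k-\ell}^ke_{k-\ell}+\zeta_k$, so $\mathbb E\|e_k\|^2=\mathbb E\|e_{k-\ell}\|^2+\mathbb E\|\zeta_k\|^2$. We unroll this identity to the last restart and count how often each $\zeta_k$ appears.

- If $m_0\nmid k$, then $\mathbb E\|\zeta_k\|^2\le\nu^2\mathbb EA_{k-1}/b'$. This term enters at most $m_0$ errors.
- If $m_0\mid k$ and $\ell=m_02^j$, then $\mathbb E\|\zeta_k\|^2\le\frac{\kappa\nu^2}{b'\ell}\sum_{i=k-\ell}^{k-1}\mathbb EA_i$. This term enters only the errors indexed by $[k,k+\ell)$.

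For each $j<J$, the intervals $[k-\ell,k)$ in the second case are disjoint. The coefficient of $\sum_k\mathbb EA_k$ is thus at most $\nu^2(m_0+J\kappa)/b'\le1/8$, and (6) holds.

Each of the $J+1$ kinds of step costs at most $2b'K$ calls in total. Restarts cost at most $b+bK/(m_02^J)=\mathcal O(N+\kappa K)$. ∎

### A.3. The Hard Chain

Chains that reveal one coordinate at a time go back to Carmon et al. (2020) in this setting. Ours is designed so that Proposition 2.4 applies. Fix the following smooth functions.

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$, and has $\psi'\le2$.
- $\chi$ is nonincreasing and equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. We put $\varsigma=1-\chi$.
- $B$ is odd and supported in $[-1,1]$. Its derivative $B'$ equals $8$ on $[0,\frac18]$, is concave on $[0,\frac14]$, vanishes at $\frac14$, and is nonpositive afterwards.
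- $\phi$ is supported in $[1.2,1.9]$, with $0\le\phi\le2$ and $\phi'=8$ on $[1.5,1.6]$.
- $\Gamma$ is nondecreasing on $[0,\infty)$, equals the identity on $[0,2]$, and is constant on $[3,\infty)$.

Then $|B|\le2$. The function $s-8+B'(s)$ has exactly three zeros, all simple: $0$, $8$, and one point of $(\frac18,\frac14)$, the last by concavity. Call this set $Z$.

We use one elementary fact. If $w\ge0$ has bounded second derivative, then $w'^2\le2\|w''\|_\infty w$. Consequently,

$(*)$ $\quad G(\sum_tw(p_t))$ has gradient and Hessian bounded independently of the dimension, for $G\in\{\psi,\chi,\Gamma\}$.

For $p\in\mathbb R^T$, adopt the conventions $p_t=8$ for $t\le0$ and $p_t=0$ for $t>T$. Define
$$h(p)=\sum_{t=1}^T\Big[\tfrac12(p_t-8)^2+(1-\psi(p_{t-1}))B(p_t)\Big].$$
Its partial derivatives are
$$\partial_th=p_t-8+(1-\psi(p_{t-1}))B'(p_t)-\psi'(p_t)B(p_{t+1}).\tag{7}$$

**Lemma A.1.** *We have $\|\nabla^2h\|\le C$, $\ h(0)-\inf h\le34T$ and $\|\nabla h(p)\|\ge c\operatorname{dist}(p,Z^T)$. If $p_T<3$, then $\|\nabla h(p)\|\ge1$.*

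*Proof.* The Hessian is tridiagonal with bounded entries. Also $h(0)=32T$ and $h\ge-2T$.

By (7), $p_t\in[2,3]$ implies $\partial_th\le-1$, and always $|\partial_th-(p_t-8)|\le C$. So if $p_t$ or $p_{t-1}$ lies in $[2,3]$, then
$$\operatorname{dist}(p_t,Z)\le|p_t-8|\le C(|\partial_th|+|\partial_{t-1}h|),$$
with $\partial_0h:=0$. Otherwise $\partial_th$ equals $p_t-8$ or $p_t-8+B'(p_t)$. Both have absolute value at least $c\operatorname{dist}(p_t,Z)$, since their zeros are simple and lie in $Z$, and they grow linearly. Squaring and summing gives the third claim.

Finally, the first $t$ with $p_t<3$ has $\psi(p_{t-1})=1$. Hence $\partial_th\le-5+4=-1$. ∎

**Rescaling.** For constants $C_1,C_2$ chosen below, put
$$\rho=\kappa/C_2,\qquad H=\lfloor9N/\kappa^2\rfloor,\qquad T=\lfloor\Lambda/\kappa\rfloor .$$
Call a family $F_\omega$ with mean $F$ *normalized* if it has four properties:

- its gradients are mean-square Lipschitz with constant $C\rho$;
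- its variance is at most $C^2\rho^2H$;
- $F(0)-\inf F\le CT$;
- $\|\nabla F(x)\|\ge c\operatorname{dist}(x,Z^d)$ in some orthonormal basis.

Given such a family, set
$$f_\omega(x)=\frac{16\varepsilon^2}\lambda F_\omega\Big(\frac{\lambda x}{4\varepsilon}\Big),\qquad\lambda=\frac L{C_1\rho}.$$
Its smoothness constant is at most $CL/C_1$, and its variance is at most $144C^2\sigma^2/C_2^2$. Its gap is at most $16CC_1\Delta/C_2$. By Proposition 2.4, its Agmon condition number is at most $12C_1\kappa/(cC_2)$.

The problem is therefore admissible if we take $C_1$ large and then $C_2$ large. Let $C_0=\max\{C_2,128\}$. Then
$$\rho\ge1,\qquad H\ge8N/\kappa^2\ge8,\qquad\rho^2T\ge c\kappa\Lambda.\tag{8}$$
Gradients are multiplied by $4\varepsilon$. A step size at most $2/L$ for $f$ becomes a step size at most $2/C_1$ for $F$. It suffices to show that the output has $\|\nabla F\|\ge1$ with probability greater than $1/4$.

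### A.4. The Proof of Theorem 5.1

**The instance.** Let $Q_0=\lceil\rho^2TH\rceil$. The variable is $x=(p,q)$, where $p\in\mathbb R^T$ and $q$ consists of $Q_0^2$ blocks $q^{(i)}\in\mathbb R^{T+H}$. Positions within a block are numbered $1-H,\dots,T$. Define
$$F(p,q)=h(p)+\tfrac12\|q\|^2+\psi(\|q\|^2)\,\Gamma\Big(\sum_t\phi(p_t)\Big).$$
The last term is the gate. By $(*)$, $F$ is $C$-smooth. Moreover,
$$\nabla_qF=\alpha(x)\,q\ \text{ with }\ 1\le\alpha\le C,\qquad\|\nabla_pF-\nabla h\|\le C\psi(\|q\|^2)\le C\|q\| .$$
Lemma A.1 now gives $\|\nabla F\|\ge c\operatorname{dist}(x,Z^d)$ and $F(0)-\inf F\le34T$. It also gives $\|\nabla F\|\ge1$ whenever $p_T<3$: either $\|q\|\ge1$, or the gate vanishes near $x$.

For the noise, define $P(p)\in[-1,1]^{T+H}$ by $P(p)_j=\varsigma(p_j)-\varsigma(p_{j+H})$, and let
$$Y(p,y)=\chi\Big(\frac{\|P(p)\|^2+\|y\|^2}{4H}\Big)\sum_jP(p)_j\sin y_j .$$
A sample $\omega=(i,\tau)$ consists of a uniform block and a uniform sign, and
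$$F_\omega=F+\tau\rho\,Y(p,q^{(i)}).$$

On the support of the cutoff, both $\sum_jP_j\sin y_j$ and $\|P\|^2+\|y\|^2$ have size $\mathcal O(H)$ and gradient $\mathcal O(\sqrt H)$. Their Hessians are bounded, because each row has $\mathcal O(1)$ nonzero entries, all bounded. Hence $\|\nabla Y\|\le C\sqrt H$ and $\|\nabla^2Y\|\le C$. The family is normalized, and the smoothness and noise bounds hold for every $\omega$. We also have
$$\nabla_pY(p,0)=0,\qquad\nabla_yY(p,0)=P(p)\qquad\text{if }\|P(p)\|^2\le H.\tag{9}$$

Consider a linear method with budget $Q\le Q_0$. With probability at least $1/2$, its samples use distinct blocks. We work on this event, and the rest of the argument is deterministic. Write $x_k=(p^k,q^k)$ and $P_k=P(p^k)$.

**Lemma A.2.** *Let $C_1$ be large enough. Each iterate has a frontier $j_k\in\{1,\dots,T+1\}$ such that*
$$p^k_t\in(2,8]\ \ (t<j_k),\qquad p^k_{j_k}\in[-2,2],\qquad p^k_t=0\ \ (t>j_k).$$
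*We have $j_{k+1}-j_k\in\{0,1\}$, and each $\varsigma(p^k_t)$ is nondecreasing in $k$. The error $e_k$ has no $p$-component, and its block belonging to $\omega=(i,\tau)$ is $\tau\rho\sum_lc_{k,\omega,l}P_l$.*

*Proof.* We use induction on $k$, adding the claim that $q^k$ is supported on the blocks of samples drawn before iteration $k$.

The stated form of $p^k$ implies
$$0\le P_k\le1,\qquad(P_k)_j=1\ \text{ for }j_k-H<j<j_k,\qquad(P_k)_j=0\ \text{ for }j\notin[j_k-H,j_k].\tag{10}$$
The two end entries sum to at most one, so $\|P_k\|^2\le H$. A fresh sample is evaluated only at points where its block is zero. Thus (9) and (4) give the formula for $e_k$, and the support claim propagates.

It follows that $p$ takes an exact gradient step on $F$. At points of the stated form, $|\partial_tF|\le C$. For large $C_1$, each coordinate of $p$ therefore moves by at most $0.1$, and $\eta_k\alpha(x_k)\le1$. By (7):

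- Coordinates beyond the frontier do not move.
- A coordinate in $(2,3]$ moves right, and one in $[3,8]$ contracts toward $8$.
- A coordinate in $[-2,-1]$ or in $[\frac12,1.2]$ moves right.

These facts preserve the stated form. A coordinate at least $1.2$ cannot fall below $1.1$ in one step, so $\varsigma(p_t^k)$ never decreases. ∎

Suppose that $p_T$ exceeds $1.6$ at some iterate. For each $t\le T$, let $k_t$ be the iteration whose step first takes $p_t$ above $1.6$. At that iteration $j_{k_t}=t$ and $p_t\in[1.5,1.6]$, so
$$0>\partial_tF=p_t-8+8\psi(\|q\|^2).$$
This forces $\psi(\|q\|^2)<1$, and hence
$$\|q^{k_t}\|^2<3.\tag{11}$$

Let $V_\omega$ be the span of the vectors $P_l$ over the iterates $x_l$ at which $\omega$ is evaluated. Call $\theta\in\mathbb R^{T+H}$ a *test vector for $t$* if
$$\theta_j\ge0\ \text{ for } j\le t,\qquad\sum_{t-H<j<t}\theta_j\ge1 .$$
The next lemma is a form of the duality between flows and potentials in a resistor network (Doyle & Snell, 1984).

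**Lemma A.3.** *Assign to every sample a test vector $\theta_\omega$ for $t$. Suppose all samples receive the same vector, or the method is a SERENA method and the vector depends only on the epoch. Then*
$$\sum_{\omega\text{ drawn before }k_t}\|\operatorname{proj}_{V_\omega}\theta_\omega\|^2\ge c\rho^2.\tag{12}$$

*Proof.* Write $\alpha_k=\alpha(x_k)$. Since $q^{k+1}=(1-\eta_k\alpha_k)q^k-\eta_ke_k$, we have
$$q^{k_t}=-\sum_{k<k_t}w_ke_k,\qquad w_k=\eta_k\prod_{k<i<k_t}(1-\eta_i\alpha_i)\ge0 .$$
The iterations $k<k_t$ with $j_k=t$ form a final segment $I$. During $I$, the coordinate $p_t$ travels from $0$ to at least $1.5$, so $\sum_I\eta_k\ge c$. Telescoping gives $\sum_I\alpha_kw_k=1-\prod_I(1-\eta_k\alpha_k)$. As $1\le\alpha_k\le C$, it follows that $\sum_Iw_k\ge c$.

Put $z_\omega=\sum_{k<k_t}w_k\sum_lc_{k,\omega,l}P_l\in V_\omega$. The blocks are distinct, so (11) gives $\sum_\omega\|z_\omega\|^2\le3/\rho^2$.

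In a SERENA method, $v_k$ uses only samples from its own epoch. In either case, therefore, all samples used by $v_k$ share one test vector $\theta^{(k)}$. By (4),
$$\sum_\omega\langle\theta_\omega,z_\omega\rangle=\sum_{k<k_t}w_k\langle\theta^{(k)},P_k\rangle\ge c .$$
The inequality uses (10): every inner product is nonnegative, and it is at least $1$ for $k\in I$. Cauchy–Schwarz now gives (12). ∎

We sum (12) over $t=1,\dots,T$ and bound the total contribution of each sample.

**Part (a).** Take $\theta^t_j=1/((t-j)\log H)$ for $j\ne t$, and $\theta^t_t=0$. This is a test vector for $t$. Hilbert's inequality (Hardy et al., 1952) states that the matrix with entries $1/(t-j)$ and zero diagonal has operator norm at most $\pi$. Applying it to an orthonormal basis of $V_\omega$ gives
$$\sum_t\|\operatorname{proj}_{V_\omega}\theta^t\|^2\le\frac{\pi^2\dim V_\omega}{\log^2H}.$$
Since $\sum_\omega\dim V_\omega\le Q$, we obtain $Q\ge c\rho^2T\log^2H$.

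**Part (b).** Choose integers $W\ge1$ and $M\ge2$ with $W+M<H$. Call an epoch with anchor $x_a$ *old for $t$* if $j_a<t-W-M$, and *young* otherwise. Give young epochs the uniform probability vector on positions $t-H+1,\dots,t-1$. Give old epochs the uniform probability vector on $t-W,\dots,t-1$.

Consider a sample drawn at iteration $k$, and put $j=j_k$. Its space $V_\omega$ lies in the span of $P_k$, $P_{k-1}$ and $P_a$. It appears in (12) only for $t\ge j\ge j_a$.

Its epoch is young for at most $W+M+1$ such values of $t$. Each contributes at most $\|\theta\|^2=1/(H-1)$.

Now let the epoch be old. By (10), the projection vanishes unless $j\le t\le j+W$. For these $t$, every $z\in V_\omega$ is constant on positions $t-W-M,\dots,j-2$, because there $P_a=0$ and $P_k=P_{k-1}=1$. There are at least $M-1$ such positions, and $z$ vanishes beyond $j$. Writing $\bar z$ for the constant value,
$$|\langle\theta,z\rangle|\le|\bar z|+\frac{|z_{j-1}|+|z_j|}W\le\Big(\frac1{M-1}+\frac2{W^2}\Big)^{1/2}\|z\| .$$
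The total contribution of the sample is thus at most
$$\frac{W+M+1}{H-1}+(W+1)\Big(\frac1{M-1}+\frac2{W^2}\Big).\tag{13}$$
With $W=\lfloor H^{1/3}\rfloor$ and $M=W^2$, this is $\mathcal O(H^{-1/3})$. Hence $Q\ge c\rho^2TH^{1/3}$.

**Part (c)(i).** No sample needs the extra vector $P_a$. We may therefore treat every epoch as old, and the first term of (13) disappears. With $W=\lfloor\sqrt H\rfloor$ and $M=H-W-1$, the rest is $\mathcal O(H^{-1/2})$. Hence $Q\ge c\rho^2T\sqrt H$.

**Part (c)(ii).** Take $W=1$ and $M=\lfloor\sqrt H\rfloor$ in part (b). In an old epoch only $j\in\{t-1,t\}$ contributes, and every $z\in V_\omega$ has the form $\bar zP_k+z'P_a$. This vector equals $\bar z$ on positions $t-1-M,\dots,t-2$, and $|z_{t-1}|\le|\bar z|$. The squared projection is therefore at most $1/M$. Each sample contributes at most
$$\frac{M+2}{H-1}+\frac2M=\mathcal O(H^{-1/2}),$$
so again $Q\ge c\rho^2T\sqrt H$.

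**Part (c)(iii).** Keep the iterates, the weights $w_k$, the restart batches and the batches $\mathcal I_k$. Define $\tilde z_\omega$ as in Lemma A.3, but with the coefficients that (3) assigns when $\beta=0$. These coefficients satisfy (4). We claim that $\|\tilde z_\omega\|\le C\|z_\omega\|$.

Restart samples have the same coefficients in both cases, and samples belonging only to some $\mathcal J_k$ have $\tilde z_\omega=0$. Let $\omega\in\mathcal I_k$, and let $l\ge k$ lie in the same epoch. When $\beta=0$, this sample contributes $(P_k-P_{k-1})/|\mathcal I_k|$ at iteration $l$. Its actual contribution is $(1-\beta)^{l-k}/|\mathcal I_k|$ times
$$(1-\beta)(P_k-P_{k-1})\qquad\text{or}\qquad(1-\beta)(P_k-P_{k-1})+\beta(P_k-P_a),$$
for independent and shared batches respectively.

By Lemma A.2, $P_k-P_{k-1}$ equals some $\delta\ge0$ at position $j_{k-1}$, equals $-\delta$ at position $j_{k-1}-H$, and is zero elsewhere. Also $P_k-P_a$ is nonnegative at position $j_{k-1}$. Both displayed vectors therefore have norm at least $(1-\beta)\|P_k-P_{k-1}\|/\sqrt2$. Finally,
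$$(1-\beta)^{l-k+1}\ge(1-1/m)^{m-1}\ge1/e,$$
which proves the claim.

Thus $\sum_\omega\|\tilde z_\omega\|^2\le C/\rho^2$. The proofs of Lemma A.3 and part (c)(i) apply to $\tilde z_\omega$ and give $Q\ge c\rho^2T\sqrt H$.

**Conclusion.** For small $c$, all these thresholds are below $Q_0$. If the budget is below the relevant threshold, then with probability at least $1/2$ every iterate has $p_T\le1.6$. The output then has $\|\nabla F\|\ge1$. Substituting (8) gives the stated bounds. ∎

### A.5. The Proof of Theorem 5.2

An online method can be simulated with IFO calls, so it suffices to treat finite $n\ge N$.

**The term $N$.** Split $[n]$ into $N'=\lfloor N/64\rfloor$ groups whose sizes lie between $n/(2N')$ and $2n/N'$. For $i$ in group $j$, let
$$f_i(x)=\tfrac L2\|x\|^2+8\varepsilon\sqrt{N'}\,\tau_jx_j,$$
with independent uniform signs $\tau_j$. The variance is at most $\sigma^2$, the gap is at most $128\varepsilon^2/L\le\Delta$, and (2) holds with $\kappa=4$.

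After at most $N'/2$ calls, at least half of the signs are unseen. They contribute to $\nabla f$ a conditionally symmetric vector of norm at least $2\sqrt2\,\varepsilon$. Hence $\mathbb E\|\nabla f\|>\varepsilon$ at the output.

**The term $\kappa\Lambda$.** We adapt the random rotation and the rarely revealed links of Carmon et al. (2020) and Arjevani et al. (2023), while preserving (2).

Let $S_1,\dots,S_T$ be independent uniform subsets of $[n]$ of size $\lceil n/\rho^2\rceil$. Their density $\vartheta$ lies in $[\rho^{-2},2\rho^{-2}]$. Define
$$\tilde h(p)=h(p)-\tfrac12\|p\|^2-32T,\qquad D_t(p)=-\psi(p_{t-1})B(p_t)\,\chi\Big(\sum_{j\ge t}\varsigma(p_j)\Big),$$
$$h_i=\tilde h+\sum_{t=1}^T\Big(\frac{\mathbb 1\{i\in S_t\}}\vartheta-1\Big)D_t .$$
Let $U\in\mathbb R^{d\times T}$ have uniformly random orthonormal columns $U_t$. Put $\Pi(x)=x\,\chi(\|x\|^2/r_0^2)$ with $r_0=C_3\sqrt T$, and set
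$$F_i(x)=\tfrac12\|x\|^2+h_i(U^\top\Pi(x)).$$

*The family is normalized.* On the support of $D_t$ we have $p_{t-1}\ge2$ and $p_j\le1$ for all $j\ge t$. The supports are therefore disjoint. By $(*)$, each $D_t$ has bounded gradient and Hessian. Its coefficient has mean zero and second moment at most $\rho^2$ over $i$. In addition,
$$\|\nabla\tilde h\|\le C\sqrt T,\qquad\|\Pi\|\le r_0,\qquad\|\mathrm D\Pi\|\le C,\qquad\|\mathrm D^2\Pi\|\le C/r_0 .$$
So the variance and $\mathbb E_i\|\nabla^2F_i(x)\|^2$ are $\mathcal O(\rho^2)$, and the gap is $\mathcal O(T)$. Integrating the Hessian along segments gives the mean-square Lipschitz bound.

For large $C_3$ and $\|x\|\ge r_0/2$, we have $\|\nabla F(x)\|\ge\|x\|/2\ge1$. For $\|x\|\le r_0/2$,
$$F(x)=h(U^\top x)-32T+\tfrac12\|x-UU^\top x\|^2 .$$
Lemma A.1 thus gives $\|\nabla F\|\ge c\operatorname{dist}(x,Z^d)$ in a basis extending $U$. It also gives $\|\nabla F(x)\|\ge1$ whenever $\langle U_T,\Pi(x)\rangle<3$.

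*Locality.* Suppose $j<T$ and $|p_t|<1/8$ for all $t>j$. Near $p$ we then have $B(p_t)=8p_t$ and $\varsigma(p_t)=\psi(p_t)=0$ for $t>j$. Hence, near $p$,
$$h_i(p)=h_i(p_1,\dots,p_j,0,\dots,0)-\frac{\mathbb 1\{i\in S_{j+1}\}}\vartheta\,\psi(p_j)B(p_{j+1}).\tag{14}$$
The first term does not involve $S_{j+1},\dots,S_T$.

*Simulation.* Run the algorithm against the following oracle, which keeps a level $j$, initially $0$. On a query $(i,x)$, it first increases $j$ by one if $j<T$ and $i\in S_{j+1}$. It then answers as $F_i$ would if the coordinates of $U^\top\Pi(x)$ beyond $j$ were replaced by zero. Regard the output as one last query.

Call a query made at level $j$ a *guess* if $|\langle U_t,\Pi(x)\rangle|\ge1/8$ for some $t>j$. By (14), the simulated and true runs agree if no guess occurs.

Fix $t$ and a query number. Whether that query is made at a level below $t$, and if so where, is determined by $U_1,\dots,U_{t-1}$, the sets $S_1,\dots,S_T$ and the algorithm's seed. By Chebyshev's inequality, it guesses $U_t$ with probability at most $64r_0^2/(d-T)$. For a fixed budget and large $d$, a union bound makes the probability of any guess at most $1/8$.

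Until level $j$ ends, the indices queried at that level follow a sequence that is independent of $S_{j+1}$. The level therefore ends within $1/(4\vartheta)$ queries with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, fewer than $T/2$ levels end this quickly. Reaching level $T$ then takes more than $T/(8\vartheta)\ge\rho^2T/16$ queries.

With a smaller budget, the output has $|\langle U_T,\Pi(x)\rangle|<1/8$, and hence $\|\nabla F\|\ge1$, with probability at least $3/8$. Averaging over $U$ and the sets yields a fixed hard instance, and (8) gives the bound $c\kappa\Lambda$. Taking the harder of the two constructions proves the theorem. ∎
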